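# Sample Size for Structure Learning via Thresholded LASSO: Linear for Gaussian Networks, Quadratic for Subgaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the layers of a Bayesian network are known, the parents of a node can be selected by thresholding a LASSO estimator. Shpak (2022) proved that this method is consistent for Gaussian networks if the sample size is at least quadratic in the sparsity. That theorem is derived from a proposition which bounds the sup-norm error of the LASSO for $p$ subgaussian predictors, $s$ of them relevant, given $m\gtrsim s^2\log p$ observations.

We determine how far the two statements can be improved. The order $s^2\log p$ in the proposition is optimal. We construct a mixture of two Gaussian distributions, with cone invertibility factor at least $1/12$, for which the LASSO with penalty $\lambda$ gives an irrelevant predictor a coefficient of order $\lambda s\sqrt{\log p/m}$. Below the quadratic sample size no threshold then recovers the support. In contrast, for Gaussian predictors the order $s\log p$ is sufficient, under no condition on the covariance other than cone invertibility. Hence the same covariance matrix can require a linear or a quadratic number of observations.

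**Keywords and phrases:** Bayesian networks, structure learning, LASSO penalty, Thresholded LASSO, cone invertibility factor, sup-norm error, Gaussian mixture, lower bound.

## 1 Introduction

### 1.1 Motivation

Chapter 4 of Shpak (2022) learns a Gaussian Bayesian network in two stages. The nodes are first divided into layers, and then every node is regressed on the earlier layers with the LASSO penalty. An arrow is kept if its estimated coefficient exceeds a threshold, so the analysis rests on a bound for the error in the $\ell_\infty$-norm.

This bound is Theorem 4.1 of that thesis. It follows from Proposition 4.3 there, which allows arbitrary subgaussian predictors and assumes $m\gtrsim s^2\log p$. Bounds in the $\ell_2$-norm need only $m\gtrsim s\log p$, so one may suspect that the square comes from the method of proof. We show that the suspicion is right for the theorem and wrong for the proposition.

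### 1.2 Known results

Sup-norm bounds for the LASSO were obtained by Lounici (2008) under a coherence condition, and by Ye and Zhang (2010) in terms of the cone invertibility factor (CIF). For random designs these conditions are verified with $m\gtrsim s^2\log p$ observations (Wainwright, 2019, Chapter 7). The same requirement is quoted, even for Gaussian designs, by Chaudhry et al. (2026).

Nearly linear sample sizes are known for Gaussian designs under other assumptions. Wainwright (2009) uses the irrepresentable condition. The result closest to our Gaussian theorem is in Section 5 of Bellec and Zhang (2022), who continue the work of Javanmard and Montanari (2018). It allows a sharper choice of $\lambda$ than ours, but it relies on a sparse Riesz condition and on the $\ell_1$-norms of the columns of the inverse covariance. The factor by which the LASSO shrinks its residual is their degrees-of-freedom adjustment, and they show that it matters for de-biasing when $s\gg m^{2/3}$. This factor is also central to our example. It is known that Gaussian predictions can fail when the norms of the rows do not concentrate; see El Karoui (2018).

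The closest lower bound is due to Chen et al. (2026). They prove that every estimator needs order $s^2$ observations if the signal and the noise may be chosen after seeing the design. For independent noise and designs with i.i.d. entries, they give a multi-stage estimator which needs order $s\log p$ observations. Our lower bound concerns the LASSO itself, has a fixed signal and independent noise, and includes the factor $\log p$. We know of no earlier quadratic lower bound in this setting.

### 1.3 Overview of the paper and its contributions

Section 2 introduces the notation, Section 3 states the results and Section 4 proves them. The contributions are the following:

- an example showing that the order $s^2\log p$ in Proposition 4.3 of Shpak (2022) cannot be lowered;
- a proof that the optimal order $s\log p$ suffices for Gaussian predictors under the CIF condition alone, with the consequence for Gaussian networks;
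- upper bounds which match the example up to constants for all $m\gtrsim s\log p$ in its range, including the dependence on the noise level within the class of two-component Gaussian mixtures.

## 2 Notation and preliminaries

We consider the model $Z=Y\beta+\varepsilon$. The rows of the $m\times p$ matrix $Y$ are i.i.d. and centered, and their covariance $H$ is positive definite with unit diagonal. The errors are i.i.d., independent of $Y$ and subgaussian with parameter $\sigma^2\ge0$. A generic row of $(Y,\varepsilon)$ is denoted by $(y,\epsilon)$. Let $S$ be the support of $\beta$ and $s=|S|\ge1$. For $\lambda>0$, let $\hat\beta$ be any minimizer of

$$\frac1{2m}\|Z-Y\theta\|_2^2+\lambda\|\theta\|_1 .$$

For $\xi>1$ the cone and the CIF are

$$\mathcal C(\xi,S)=\{\theta:\|\theta_{S^c}\|_1\le\xi\|\theta_S\|_1\},\qquad F=F(\xi)=\inf_{0\ne\theta\in\mathcal C(\xi,S)}\frac{\|H\theta\|_\infty}{\|\theta\|_\infty}\in(0,1].$$

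Proposition 4.3 of Shpak (2022) assumes that each predictor is subgaussian with parameter $\tau^2$ and that

$$m\ge\frac{K_1s^2\tau^4(1+\xi)^2\log(p^2/a)}{F^2},\qquad \lambda\ge K_2\frac{\xi+1}{\xi-1}\tau\sigma\sqrt{\frac{\log(p/a)}m}. \tag{1}$$

It concludes that, with probability at least $1-2a$,

$$\|\hat\beta-\beta\|_\infty\le\frac{4\xi\lambda}{(\xi+1)F}. \tag{2}$$

We write $\|\theta\|_H^2=\theta^\top H\theta$ and call the design *regular* if $\mathbb E\exp(\theta^\top y)\le\exp(\|\theta\|_H^2)$ for all $\theta$. Regular designs satisfy the above assumption with $\tau^2=2$. By a *mixture* we mean the distribution $\frac12\mathcal N(0,H_+)+\frac12\mathcal N(0,H_-)$. Mixtures are regular because $H_\pm\preceq2H$. For a mixture, $I_+$ and $I_-$ denote the sets of rows drawn from the two components.

Given $a\in(0,1/2)$, put $\ell=\log(mp/a)$ and $\eta=\sqrt{\ell/m}$. Our replacement for (1) is

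$$m\ge K s\ell/F,\qquad \lambda\ge K\sigma\eta. \tag{3}$$

Here $K$ is a sufficiently large constant depending only on $\xi$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on $\xi$, and not on $K$.

## 3 Main results

We begin with the example.

**Example 1.** Let $s\ge10$. Divide the predictors into a single predictor with index $0$, a set $S$ of size $s$, and a set $D$ of size $N=p-s-1\ge s$. Take independent standard normal variables $y_k$ $(k\in S)$, $g_k$ $(k\in D)$ and $G'$, and an independent uniform sign $\chi$. Put $G=s^{-1/2}\sum_{k\in S}y_k$ and $\kappa=\sqrt{2(1-5/s)}$, and define

$$y_0=\chi G,\qquad y_k=\frac{2G+G'}{\sqrt s}+\kappa\,\mathbb I(\chi=1)\,g_k\quad(k\in D).$$

This design is a mixture, and all predictors have variance 1. Let $\beta_k=b$ for $k\in S$ and $\beta_k=0$ otherwise, and let $\epsilon\sim\mathcal N(0,\sigma^2)$.

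The predictor $y_0$ is uncorrelated with the response and with all other predictors. Nevertheless the LASSO gives it a large coefficient.

**Theorem 2.** *In Example 1 we have $\|\theta\|_\infty\le12\|H\theta\|_\infty$ for all $\theta$, so $F(\xi)\ge1/12$ for every $\xi$. There are universal constants $K,c,C$ such that the following holds. Suppose that*

$$p\ge m^2,\qquad m\ge Ks\log p,\qquad\lambda\ge K\sigma\sqrt{\log p/m},\qquad b\ge4\lambda,$$

*and put*

$$\Gamma=s\sqrt{\frac{\log p}m}\,\min\Big\{1,\frac{\lambda\sqrt s}\sigma\Big\}.$$

*Then, with probability at least $0.99$,*

$$|\hat\beta_0|\ge\lambda(c\Gamma-C),\qquad\|\hat\beta-\beta\|_\infty\ge c\lambda(1+\Gamma),\qquad\min_{k\in S}|\hat\beta_k|<b.$$

**Corollary 3.** *Under the assumptions of Theorem 2, let $\sigma\le\lambda\sqrt s$ and $b=L\lambda$ with $L\ge4$. There is a universal $c'>0$ such that, if*

$$m\le c'L^{-2}s^2\log p,$$

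*then with probability at least $0.99$ we have $|\hat\beta_0|>L\lambda$, and no threshold applied to $\hat\beta$ returns $S$.*

In Example 1 the right-hand side of (2) is at most $48\lambda$. Taking $L=100$, we see that (2) and the consistency of the Thresholded LASSO both fail at $m\asymp s^2\log p$ with a small enough constant. So the first condition in (1) has the optimal order in $s$ and $p$. The assumptions are compatible, for instance, when $p=s^5$ and $s$ is large. The restriction $\sigma\le\lambda\sqrt s$ is permitted by (1), which bounds $\lambda/\sigma$ only from below.

For Gaussian predictors the picture is different.

**Theorem 4.** *Let $y\sim\mathcal N(0,H)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$. If (3) holds, then with probability at least $1-a$*

$$\|H(\hat\beta-\beta)\|_\infty\le2\lambda\qquad\text{and}\qquad\|\hat\beta-\beta\|_\infty\le2\lambda/F.$$

The last bound implies (2). In particular, Theorem 4 applies to the covariance of Example 1, although this matrix violates the irrepresentable condition and has an eigenvalue of order $p/s$.

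**Corollary 5.** *Consider a centered Gaussian Bayesian network with $d$ nodes, unit variances and known layers. For a node $w$ outside the initial layer, let $s_w$ be its number of parents, $\sigma_w^2$ its error variance and $F_w$ the CIF of its regression on the earlier layers. Put $\ell=\log(md^2/a)$ and suppose that*

$$m\ge K\ell\max_w s_w/F_w,\qquad\lambda_w\ge K\sigma_w\sqrt{\ell/m}.$$

*Then, with probability at least $1-a$, we have $\|\hat\beta^w-\beta^w\|_\infty\le2\lambda_w/F_w$ for all $w$. On this event, thresholds chosen in $[2\lambda_w/F_w,\ \beta^w_{\min}/2)$ recover the graph, where $\beta^w_{\min}$ is the smallest modulus of a nonzero coefficient of $w$.*

The last theorem shows that Example 1 is extremal.

**Theorem 6.** *Suppose that (3) holds. With probability at least $1-a$,*

$$\|\hat\beta-\beta\|_\infty\le\frac\lambda F\Big(2+C\,\frac{s\eta}F\,M\Big),$$

*where*

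1. *$M=1$ for every regular design;*
2. *$M=\min\{1,\lambda\sqrt{s/F}/\sigma\}$ if the design is a mixture and $\epsilon\sim\mathcal N(0,\sigma^2)$.*

Together, Theorems 2 and 6 give the worst-case error over regular designs with $F\ge1/12$ and errors with subgaussian parameter $\sigma^2$. In the range of Theorem 2 it has the exact order

$$\lambda\big(1+s\sqrt{\log p/m}\big).$$

At $m\asymp s\log p$ this equals $\lambda\sqrt s$, which is the order of the whole $\ell_2$-error. For mixtures with Gaussian errors of variance exactly $\sigma^2$, the order is $\lambda(1+\Gamma)$. In that class the sample size needed for an error $O(\lambda)$ grows from $s^{3/2}\log p$ at the smallest admissible $\lambda$ to $s^2\log p$ at $\lambda\ge\sigma/\sqrt s$.

Informally, the example works as follows. The population LASSO spreads an $\ell_1$-mass of order $\lambda s$ evenly over $D$. In a sample, the LASSO moves this mass, at no cost in penalty, to the columns whose parts $g_k$ happen to correlate with the residual. These parts vanish on $I_-$, so the residual shrinks more on $I_+$. The predictor $y_0$ is a contrast between the two components and picks up the difference.

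## 4 Proofs of the main results

We use four auxiliary lemmas. The main one is Lemma 9, which drives both the upper and the lower bounds.

Put $B=\sqrt{s/F}$ and $\xi'=(1+\xi)/2$. Condition (3) gives $B\eta\le K^{-1/2}$. Let $\delta^*$ minimize the population criterion $\frac12\|\delta\|_H^2+\lambda\|\beta+\delta\|_1$. Since $\beta\neq0$, we have $\delta^*\ne0$. Define

$$\hat\delta=\hat\beta-\beta,\quad\Delta=\hat\delta-\delta^*,\quad r=\varepsilon-Y\hat\delta,\quad r^*=\varepsilon-Y\delta^*,\quad\rho^2=\sigma^2+\|\delta^*\|_H^2 .$$

The optimality conditions are

$$Y^\top r/m=\lambda\hat z,\qquad-H\delta^*=\lambda z^*, \tag{4}$$

where $\hat z$ and $z^*$ are subgradients of the $\ell_1$-norm at $\hat\beta$ and $\beta+\delta^*$.

The first two lemmas adapt standard arguments. For the use of the population LASSO and its relation to compatibility constants, compare van de Geer (2018).

**Lemma 7.** *Every $\theta\in\mathcal C(\xi',S)$ satisfies $\|\theta\|_1\le CB\|\theta\|_H$.*

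*Proof.* Fix $z\in\{-1,1\}^S$ and let $\psi(\theta)=z^\top\theta_S-\|\theta_{S^c}\|_1/\xi$. This function is concave and positively homogeneous. Let $\theta^\circ$ minimize $\|\theta\|_H^2$ subject to $\psi(\theta)\ge1$. Then $\psi(\theta^\circ)=1$, $\theta^\circ\in\mathcal C(\xi,S)$ and $\|\theta^\circ\|_\infty\ge1/s$.

By the Lagrange condition, $H\theta^\circ=\mu g$ for some $\mu\ge0$ and some supergradient $g$ of $\psi$ at $\theta^\circ$. We have $\|g\|_\infty\le1$, and $g^\top\theta^\circ=1$ by homogeneity. Hence

$$\|\theta^\circ\|_H^2=\mu\ge\|H\theta^\circ\|_\infty\ge F/s .$$

It follows that $\psi(\theta)\le B\|\theta\|_H$ for all $\theta$. For $\theta\in\mathcal C(\xi',S)$, take $z$ to be the signs of $\theta_S$. Then $\psi(\theta)\ge(1-\xi'/\xi)\|\theta\|_1/(1+\xi')$. ∎

Comparing $\delta^*$ with $0$ gives $\frac12\|\delta^*\|_H^2\le\lambda(\|\delta_S^*\|_1-\|\delta^*_{S^c}\|_1)$. So $\delta^*\in\mathcal C(\xi',S)$, and Lemma 7 and (3) yield

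$$\|\delta^*\|_H\le C\lambda B,\qquad\rho\eta\le CK^{-1/2}\lambda. \tag{5}$$

For a regular design we now define an event $\Omega$ by two requirements.

First, consider the variables $y_k$, $\epsilon/\sigma$ (omitted if $\sigma=0$) and $(\epsilon-y^\top\delta^*)/\rho$. We require the sample mean of the product of any two of them to be within $C\eta$ of its expectation. For a mixture we require the same after multiplying the product by the indicator of either component. All these variables have bounded subgaussian norms. By Bernstein's inequality and the union bound, this requirement fails with probability at most $a/4$.

Second, we require an inequality of the type proved by Raskutti et al. (2010):

$$\|\theta\|_H\le2\|Y\theta\|_2/\sqrt m+C_0\eta\|\theta\|_1\quad\text{for all }\theta. \tag{6}$$

To verify it we use the deviation inequality of Liaw et al. (2017). Let $A$ have $m$ independent isotropic rows with bounded subgaussian norms, and let $T$ be a subset of the unit sphere. Then, with probability at least $1-2e^{-t^2}$,

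$$\sup_{x\in T}\big|\|Ax\|_2-\sqrt m\big|\le C\Big(\mathbb E\sup_{x\in T}g^\top x+t\Big),\qquad g\sim\mathcal N(0,I).$$

Take $A=YH^{-1/2}$, $t^2=\log(8/a)$ and $T=\{H^{1/2}\theta:\|\theta\|_H=1,\ \|\theta\|_1\le1/(C_0\eta)\}$. The expectation is at most $\sqrt{2\log(2p)}/(C_0\eta)$, so the right-hand side is at most $\sqrt m/2$ for large $C_0$ and $K$. This gives (6) when $C_0\eta\|\theta\|_1\le\|\theta\|_H$, and otherwise (6) is trivial. Thus $\mathbb P(\Omega)\ge1-a/2$.

**Lemma 8.** *Let the design be regular, assume (3) and put $\nu=\min(\rho,\lambda B)$. On $\Omega$ we have $\hat\delta\in\mathcal C(\xi',S)$ and*

$$\|\Delta\|_H+\|Y\Delta\|_2/\sqrt m\le CK^{-1/4}\nu .$$

*Consequently $\|\hat\delta\|_H\le\min(2\rho,C\lambda B)$, $\|\hat\delta\|_1\le C\lambda B^2$ and $\|r\|_2\le2\rho\sqrt m$.*

*Proof.* On $\Omega$ we have $\lambda_0:=\|Y^\top\varepsilon/m\|_\infty\le C\sigma\eta\le C\lambda/K$. Multiplying the first equation in (4) by $\hat\delta$ gives

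$$0\le\|Y\hat\delta\|_2^2/m\le(\lambda+\lambda_0)\|\hat\delta_S\|_1-(\lambda-\lambda_0)\|\hat\delta_{S^c}\|_1 .$$

So $\hat\delta\in\mathcal C(\xi',S)$ for large $K$. Applying Lemma 7 to $\hat\delta$ and $\delta^*$ and using (5), we get $\|\Delta\|_1\le CB(\|\Delta\|_H+\nu)$.

Subgradients are monotone, so $\Delta^\top(\hat z-z^*)\ge0$. Since $r=r^*-Y\Delta$, this means that

$$\|Y\Delta\|_2^2/m\le\Delta^\top(Y^\top r^*/m+H\delta^*)\le C\rho\eta\|\Delta\|_1 .$$

By (3) and (5), $\rho\eta B\le CK^{-1/2}\nu$. Therefore $\|Y\Delta\|_2/\sqrt m\le CK^{-1/4}(\|\Delta\|_H+\nu)$. By (6), a bound of the same form holds for $\|\Delta\|_H$. For large $K$ the term with $\|\Delta\|_H$ on the right can be absorbed, which proves the main inequality. The other claims follow from the triangle inequality, Lemma 7 and the bound $\|r^*\|_2^2/m\le\rho^2(1+C\eta)$. ∎

The next lemma says that, on a few Gaussian columns, the correlations with the residual are almost parallel to the fitted coefficients. It needs no information about the number of selected variables.

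**Lemma 9.** *Assume (3). Let $U$ be an $n\times q$ matrix of independent standard normal variables, with $n\le m$ and $q\le3$. Let $\Theta$ be a compact convex set and $\varphi$ a continuous convex function on it. Let $x:\Theta\to\mathbb R^q$ and $w:\Theta\to\mathbb R^n$ be affine maps with $\|x(\theta)\|_2\le R$. Suppose that $\Theta$ and $R$ are deterministic and that $(\varphi,x,w)$ is independent of $U$. For a minimizer $\hat\theta$ of*

$$\frac1{2m}\|Ux(\theta)+w(\theta)\|_2^2+\varphi(\theta)$$

*over $\Theta$, put $\hat x=x(\hat\theta)$, $\hat r=U\hat x+w(\hat\theta)$ and $\hat\gamma=U^\top\hat r/m$. With probability at least $1-e^{-2\ell}$, every minimizer with $\|\hat r\|_2\le R\sqrt m$ satisfies*

$$|\hat x_k\hat\gamma_l-\hat x_l\hat\gamma_k|\le CR^2\eta\quad\text{for all }k,l. \tag{7}$$

*Proof.* We condition on $(\varphi,x,w)$. For $v,\gamma\in\mathbb R^q$, consider the auxiliary problem

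$$\min_{\theta\in\Theta}\ \frac1{2m}\|Uv+w(\theta)\|_2^2+\gamma^\top x(\theta)+\varphi(\theta).$$

Its optimal residual $r(v,\gamma)=Uv+w(\theta)$ is unique by strict convexity, and it depends on $U$ only through $Uv$. For $(v,\gamma)=(\hat x,\hat\gamma)$, the smooth parts of the two criteria have the same gradient at $\hat\theta$. So $\hat\theta$ also solves the auxiliary problem, and $\hat r=r(\hat x,\hat\gamma)$.

Let $r_1$ and $r_2$ correspond to $(v_1,\gamma_1)$ and $(v_2,\gamma_2)$. Adding the two first-order optimality inequalities, we obtain

$$\|r_1-r_2\|_2^2\le\langle r_1-r_2,U(v_1-v_2)\rangle+2Rm\|\gamma_1-\gamma_2\|_2 ,$$

and hence

$$\|r_1-r_2\|_2^2\le\|U(v_1-v_2)\|_2^2+4Rm\|\gamma_1-\gamma_2\|_2. \tag{8}$$

Choose a deterministic $(R/m)$-net of the set $\{\|v\|_2\le R,\ \|\gamma\|_2\le3R\}$ with at most $(Cm)^6$ points. Let $U_k$ denote the columns of $U$. For a fixed point of the net, the Gaussian vector $v_kU_l-v_lU_k$ is independent of $Uv$, and thus of $r(v,\gamma)$. Since $\ell\ge\log m$, the union bound shows that, with probability at least $1-e^{-2\ell}/2$,

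$$|\langle v_kU_l-v_lU_k,\,r(v,\gamma)\rangle|\le CR\sqrt\ell\,\|r(v,\gamma)\|_2 \tag{9}$$

for all points of the net and all $k,l$. Moreover, the operator norm of $U$ is at most $3\sqrt m$, except on an event of probability at most $e^{-m/2}\le e^{-2\ell}/2$.

On these events $\|\hat\gamma\|_2\le3R$. Let $(v,\gamma)$ be the point of the net nearest to $(\hat x,\hat\gamma)$. By (8), $\|r(v,\gamma)-\hat r\|_2\le CR$. So the right-hand side of (9) is at most $CR^2\sqrt{m\ell}$. Replacing $v$ by $\hat x$ and $r(v,\gamma)$ by $\hat r$ changes the left-hand side by at most $CR^2\sqrt m$. Dividing by $m$ gives (7). ∎

We always apply Lemma 9 to the LASSO criterion written in terms of $\delta=\theta-\beta$, with

$$\Theta=\{\delta:\|\delta\|_H\le2\rho\},\qquad R=3\rho.$$

The rows used are either all rows of a Gaussian design or, conditionally on the labels, one of the groups $I_\pm$ of a mixture. The penalty and the loss on the remaining rows form $\varphi$.

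A row of $U$ is a vector $u$ of orthonormal linear functions of the Gaussian vector $(y,\epsilon)$. We put $x(\delta)=\mathbb E[u(\epsilon-y^\top\delta)]$, with the expectation taken within the component. The remainder $\epsilon-y^\top\delta-u^\top x(\delta)$ is an affine function of $\delta$ which is independent of $u$, and it defines $w$. On $\Theta$ we have $\|x(\delta)\|_2^2\le\sigma^2+2\|\delta\|_H^2\le R^2$. By Lemma 8, on $\Omega$ the vector $\hat\delta$ lies in $\Theta$ and its residual satisfies the required bound.

The last lemma is a version of a result of Gluskin (1989). We include the short proof.

**Lemma 10.** *Let $g_1,\dots,g_N$ be independent standard normal vectors in $\mathbb R^n$, where $n\le m$ and $m^2/2\le N\le e^m$. With probability tending to 1 as $m\to\infty$, uniformly in $n$ and $N$,*

$$\max_k\langle g_k,x\rangle\ge\tfrac14\sqrt{\log N}\,\|x\|_2\quad\text{for all }x\in\mathbb R^n.$$

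*Proof.* Put $t=\frac12\sqrt{\log N}$. For large $N$, a standard normal variable exceeds $t$ with probability at least $N^{-1/4}$. So for a fixed unit vector $x$, the maximum is at most $t$ with probability at most $\exp(-N^{3/4})\le\exp(-m^{3/2}/2)$. We take the union bound over a $(1/m)$-net of the sphere with at most $(3m)^m$ points. With probability at least $1-Ne^{-2m}$, all the norms $\|g_k\|_2$ are at most $3\sqrt m$. Passing from the net to the sphere then costs at most $3/\sqrt m\le t/2$. ∎

**Proof of Theorem 2.** *Step 1: the covariance.* For a vector $\theta$, put $u=s^{-1}\sum_{k\in S}\theta_k$, $v=s^{-1}\sum_{k\in D}\theta_k$ and $\theta^\perp=(\theta_k-u)_{k\in S}$. Let $\omega=(s-5)/N\in[0,1]$. Direct calculation gives

$$(H\theta)_0=\theta_0,\qquad(H\theta)_k=\theta_k+2v\ \ (k\in S),\qquad(H\theta)_k=(1-5/s)\theta_k+2u+5v\ \ (k\in D),$$

$$\|\theta\|_H^2=\theta_0^2+\|\theta^\perp\|_2^2+s(u+2v)^2+sv^2+(1-5/s)\|\theta_D\|_2^2. \tag{10}$$

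Suppose that $\|H\theta\|_\infty\le1$. Averaging over $S$ and over $D$ gives $|u+2v|\le1$ and $|2u+(5+\omega)v|\le1$. Hence $|v|\le3$ and $|2u+5v|\le5$. It follows that $|\theta_k|\le7$ on $S$ and $|\theta_k|\le12$ on $D$. This proves the first claim. It also shows that all eigenvalues of $H$ are at least $1/12$.

*Step 2: the position of the estimator.* Put $v^*=\lambda/(1+\omega)$ and $u^*=-\lambda-2v^*\in[-3\lambda,-2\lambda]$. Consider the vector equal to $0$ at index $0$, to $u^*$ on $S$ and to $sv^*/N$ on $D$. Its image under $H$ is $0$ at index $0$ and $-\lambda$ elsewhere. Its sum with $\beta$ is positive on $S\cup D$. By (4), this vector is $\delta^*$. Thus $\|\delta^*\|_H^2=\lambda s(\lambda+v^*)$ and $\rho\asymp\sigma+\lambda\sqrt s$.

We apply Lemma 8 with $\xi=3$ and $a=1/p$. Then $\eta\asymp\sqrt{\log p/m}$, and (3) holds with $K/30$ in place of $K$. For large $K$ we obtain $\|\Delta\|_H\le\lambda\sqrt s/8$ on $\Omega$. From now on $u$ and $v$ refer to $\hat\delta$, and we put

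$$A_\pm=-\sqrt s\,(u+2v)\mp\hat\delta_0 .$$

Formula (10) applied to $\Delta$ gives

$$v\ge\lambda/4,\qquad\|\hat\delta^\perp\|_2\le\lambda\sqrt s,\qquad\tfrac34\lambda\sqrt s\le A_\pm\le\tfrac54\lambda\sqrt s. \tag{11}$$

Also $\|\Delta\|_2\le\sqrt{12}\,\|\Delta\|_H<\lambda\sqrt s/2$, so $|\Delta_k|\le\lambda/2$ for some $k\in S$. For this $k$,

$$0<\hat\beta_k<b-\lambda. \tag{12}$$

*Step 3: the residual in the two groups.* Write $\epsilon=\sigma\zeta$ with $\zeta$ standard normal and independent of the design. Let $U_\pm$ be the matrix whose rows are the values of $(\zeta,G,G')$ on $I_\pm$. Put

$$x_\pm=(\sigma,\ A_\pm,\ -\sqrt s\,v)^\top,\qquad f_\pm=U_\pm x_\pm .$$

By (11) and Lemma 8, $\|x_\pm\|_2\asymp\rho$. Let $e=Y_S\hat\delta^\perp$. Let $g_k$ now denote the vector of values of this variable on $I_+$, and put $h=\kappa\sum_{k\in D}\hat\delta_kg_k$. With the subscripts of $r$ and $e$ denoting restrictions to $I_\pm$, we have

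$$r_-=f_--e_-,\qquad r_+=f_+-e_+-h.$$

Let $V$ be the matrix with rows $(y_k-G/\sqrt s)_{k\in S}$ on $I_-$, so that $e_-=V\hat\delta^\perp$. We work on the intersection of $\Omega$ with the following events:

- the conclusion of Lemma 9 holds for $U_+$ and for $U_-$;
- the conclusion of Lemma 10 holds for the vectors $g_k$;
- $U_\pm^\top U_\pm/m=\frac12I+O(\eta)$;
- the Frobenius norm of $U_-^\top V$ is at most $100\sqrt{ms}$.

The third event is controlled by Bernstein's inequality. For the fourth, $V$ is independent of $U_-$ given the labels, so the squared norm has expectation at most $3ms$ and Markov's inequality applies. For large $K$ the intersection has probability at least $0.99$.

Since $\|x_\pm\|_2\asymp\rho$, inequality (7) gives

$$U_\pm^\top r_\pm/m=t_\pm x_\pm+O(\rho\eta),\qquad t_\pm=\frac{\langle f_\pm,r_\pm\rangle}{m\|x_\pm\|_2^2}. \tag{13}$$

By the Cauchy–Schwarz inequality, $|t_\pm|\le C$.

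*Step 4: the factors $t_+$ and $t_-$ differ.* The last two events and (11) give

$$\frac{\|f_\pm\|_2^2}{m\|x_\pm\|_2^2}=\frac12+O(\eta),\qquad\frac{|\langle f_-,e_-\rangle|}m\le\frac{C\rho\lambda s}{\sqrt m}. \tag{14}$$

Hence

$$t_-\ge\frac12-C\eta-\frac{C\lambda s}{\rho\sqrt m}. \tag{15}$$

In the other group we use $f_+=r_++e_++h$ to write

$$\|f_+\|_2^2-\langle f_+,r_+\rangle=\langle f_+,e_++h\rangle\ge\langle r_+,e_+\rangle+\langle r_+,h\rangle. \tag{16}$$

We bound the two terms on the right by means of (4).

Let $z_0$ be a subgradient of $|\cdot|$ at $b+u$. Since $\sum_{k\in S}(\hat\delta_k-u)=0$, monotonicity of subgradients gives

$$\langle r,e\rangle/m=\lambda\sum_{k\in S}(\hat z_k-z_0)(\hat\delta_k-u)\ge0 .$$

Therefore

$$\langle r_+,e_+\rangle\ge-\langle r_-,e_-\rangle\ge-\langle f_-,e_-\rangle. \tag{17}$$

Next, put $\mu_k=\kappa\langle g_k,r_+\rangle/m$ and $\mu=\max_{k\in D}\mu_k$. By (4), the difference $\lambda\hat z_k-\mu_k$ is the same for all $k\in D$. If $\hat\delta_k>0$, then $\hat z_k=1$ is maximal, so $\mu_k=\mu$. If $\hat\delta_k\le0$, then $\hat\delta_k\mu_k\ge\hat\delta_k\mu$. Summing over $D$, we obtain $\langle r_+,h\rangle/m\ge\mu sv$.

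Because $\delta_0^*=0$, the variable $\epsilon-y^\top\delta^*$ has variance at least $\rho^2$ given $\chi=1$. On $\Omega$ we thus have $\|r_+^*\|_2^2\ge m\rho^2/3$, and Lemma 8 gives $\|r_+\|_2\ge\rho\sqrt m/2$. Lemma 10 holds for all vectors simultaneously, so it applies to $r_+$ and yields $\mu\ge c\rho\sqrt{\log p/m}$. With (11) we get

$$\langle r_+,h\rangle/m\ge c\rho\lambda s\sqrt{\log p/m}. \tag{18}$$

Combining (14) and (16)–(18),

$$t_+\le\frac12+C\eta+\frac{C\lambda s}{\rho\sqrt m}-\frac{c\lambda s}\rho\sqrt{\frac{\log p}m}.$$

For large $K$ the number $p$ is large, so the last term dominates the terms of order $\lambda s/(\rho\sqrt m)$. Together with (15), this gives

$$t_--t_+\ge c\lambda s\eta/\rho-C\eta. \tag{19}$$

*Step 5: the coefficient of $y_0$.* Since $y_0=\chi G$, the second coordinates in (13) show that

$$(Y^\top r/m)_0=t_+A_+-t_-A_-+O(\rho\eta).$$

By (4) and (5), $|t_+A_+-t_-A_-|\le2\lambda$. Hence

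$$-2t_+\hat\delta_0=t_+(A_+-A_-)\ge(t_--t_+)A_--2\lambda .$$

We now use (11), (19), $|t_+|\le C$ and $\sqrt s\,\eta\le1$ to obtain

$$|\hat\beta_0|=|\hat\delta_0|\ge c\lambda\,s\eta\,\frac{\lambda\sqrt s}\rho-C\lambda\ge\lambda(c\Gamma-C).$$

Inequality (12) gives the third claim and shows that $\|\hat\beta-\beta\|_\infty\ge\lambda$. Combined with the bound on $|\hat\beta_0|$, this gives the second claim. ∎

**Proof of Corollary 3.** Here $\Gamma=s\sqrt{\log p/m}\ge L/\sqrt{c'}$. For small $c'$, Theorem 2 gives $|\hat\beta_0|>b>\min_{k\in S}|\hat\beta_k|$. Any threshold which keeps all of $S$ therefore also keeps the index $0$. ∎

**Proof of Theorem 4.** Fix $j$ and let $u_1=(\epsilon-y^\top\delta^*)/\rho$. Complete it to an orthonormal basis $u$ of the span of $u_1$ and $y_j$, which has dimension at most 2. Then $y_j=\alpha^\top u$ with $\|\alpha\|_2=1$. In the notation of Lemma 9,

$$\alpha^\top\hat x=-(H\hat\delta)_j,\qquad\alpha^\top\hat\gamma=(Y^\top r/m)_j\in[-\lambda,\lambda].$$

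On $\Omega$, Lemma 8 gives

$$|\hat x_1-\rho|\le\|\Delta\|_H\le CK^{-1/4}\rho,\qquad\hat\gamma_1=\frac{\langle r^*,r^*-Y\Delta\rangle}{m\rho}=\rho\big(1+O(K^{-1/4})\big).$$

By (7), $|\hat x_1\,\alpha^\top\hat\gamma-\hat\gamma_1\,\alpha^\top\hat x|\le C\rho^2\eta$. Dividing by $\hat\gamma_1$ and using (5), we obtain, for large $K$,

$$|(H\hat\delta)_j|\le(1+CK^{-1/4})\lambda+C\rho\eta\le2\lambda .$$

This holds for all $j$ with probability at least $1-a/2-pe^{-2\ell}\ge1-a$. Since $\hat\delta\in\mathcal C(\xi,S)$, the definition of $F$ completes the proof. ∎

**Proof of Corollary 5.** Every node outside the initial layer has a parent, and its error is Gaussian and independent of the earlier layers. We apply Theorem 4 to each such node with $a/d$ in place of $a$ and take the union bound. On the resulting event, the estimates of zero coefficients do not exceed the threshold in modulus, while the other estimates exceed $\beta^w_{\min}/2$. ∎

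**Proof of Theorem 6.** As above, it suffices to bound $\|H\hat\delta\|_\infty$. We have

$$H\hat\delta=-Y^\top r/m+Y^\top\varepsilon/m-(Y^\top Y/m-H)\hat\delta .$$

On $\Omega$ this gives

$$\|H\hat\delta\|_\infty\le\lambda+C\sigma\eta+C\eta\|\hat\delta\|_1\le2\lambda+C\lambda B^2\eta.$$

This proves the first part, and also the second part when $\sigma\le\lambda B$.

Now consider a mixture with $\sigma>\lambda B$, so that $\rho\le C\sigma$. Fix $j$ and put $Q_\pm=m^{-1}\sum_{i\in I_\pm}Y_{ij}r_i$. If $y_j$ vanishes in a component, then both $Q_\pm$ and $(H_\pm\hat\delta)_j$ vanish for that component. Otherwise we apply Lemma 9 on $I_\pm$ with $u_1=\epsilon/\sigma$ and $u_2=y_j/\sqrt{(H_\pm)_{jj}}$. Then $\hat x_1=\sigma$, and (7) gives

$$\big|\sigma Q_\pm+\hat\gamma_1(H_\pm\hat\delta)_j\big|\le C\sigma^2\eta .$$

On $\Omega$ we have $\hat\gamma_1=\sigma/2+O(\sigma\eta+\eta\|\hat\delta\|_1)$ and $|(H_\pm\hat\delta)_j|\le2\|\hat\delta\|_H\le C\lambda B$. Hence

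$$Q_\pm=-\tfrac12(H_\pm\hat\delta)_j+O\big(\sigma\eta+\lambda B^2\eta\cdot\lambda B/\sigma\big).$$

We add the two equations and use $H=(H_++H_-)/2$ and $|Q_++Q_-|\le\lambda$. By (3), this gives

$$|(H\hat\delta)_j|\le2\lambda+C\lambda B^2\eta\cdot\lambda B/\sigma .$$

The total probability of failure is at most $a/2+2pe^{-2\ell}\le a$. ∎

## 5 Conclusions and discussion

The quadratic sample size in the theorem of Shpak (2022) on Gaussian networks comes from passing through general subgaussian predictors. For that class the order $s^2\log p$ is necessary, while a direct Gaussian argument gives $s\log p$.

The order $s\log p$ cannot be lowered either. This is the familiar limit of $\ell_1$-minimization (Donoho and Tanner, 2009), and it can be read from Lemma 10. Take Gaussian predictors with $H=I$, Gaussian errors and $\beta_k=b\ge\sigma$ on $S$, and let $N=p-s$ satisfy the assumptions of that lemma. With high probability, the convex hull of the irrelevant columns contains the ball of radius $\frac14\sqrt{\log N}$, and $\|Z\|_2\le2b\sqrt{sm}$. Comparing $\hat\beta$ with a vector that fits $Z$ exactly gives $\|\hat\beta\|_1\le8b\sqrt{sm/\log N}$. If $m\le s\log N/256$, the sup-norm error is therefore at least $b/2$, however large $b$ is.

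The obstacle in Example 1 belongs to the LASSO and not to the estimation problem. Suppose that $H$ is known and that a second independent sample $(Y',Z')$ of size $m$ is available. The usual de-biased estimator $\hat\beta+H^{-1}Y'^\top(Z'-Y'\hat\beta)/m$ then has sup-norm error $O(\rho\eta)=O(\lambda)$, by Bernstein's inequality and the first claim of Theorem 2.

Two questions remain open. We do not know whether the second part of Theorem 6 extends from mixtures to all regular designs with Gaussian errors. We also have not treated the logistic models which the thesis uses for discrete networks.

## Bibliography

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28. arXiv:1902.08885.

Chaudhry, F., Monod, A., and Yano, K. (2026). Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241.

Chen, Z., Li, J., Tian, K., and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

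Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 22.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 46.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169. Springer.

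Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11.

Shpak, M. (2022). *Structure Learning and Parameter Estimation for Graphical Models via Penalized Maximum Likelihood Methods*. PhD thesis, Maria Curie-Skłodowska University. arXiv:2301.13269.

van de Geer, S. (2018). On tight bounds for the Lasso. *Journal of Machine Learning Research*, 19.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

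Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *Journal of Machine Learning Research*, 11.
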